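# Unique or Universal? Equilibrium Sets of Unregulated Energy Sharing on Radial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prosumers who trade energy over a network can move nodal prices with their bids. In the sharing market of Chen, Mei, Wei, Low, Wierman and Liu, a convex program yields the equilibrium when line limits are absent or prices are regulated. This paper determines which sets of pure equilibria can occur under congestion without regulation. Every compact semialgebraic set is, up to translation, the set of equilibrium prices at designated buses of some sharing game, with exactly one equilibrium for each of its points. Radial networks with one prosumer per bus and identical quadratic disutilities suffice. Conversely, every equilibrium set is compact and semialgebraic. A congested market can therefore have any finite number of isolated equilibria, which disproves the earlier claim that it has none or infinitely many. Deciding whether a pure equilibrium exists on a radial network is complete for the existential theory of the reals. The constructed instances are finely tuned, and no claim is made about generic data.

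## Nomenclature

*A. Indices and Sets*

- $i,\ z$: indices of prosumers and of hubs.
- $P$: set of deliverable trades.
- $\mathcal E$: set of equilibrium bid profiles.

*B. Parameters*

- $I,\ a$: number of prosumers and slope of the bid function.
- $c_i,\ D_i$: disutility coefficient and required load reduction.
- $F_l$: limit of line $l$, written $F_i$ for the line of leaf $i$.
- $q_i^*,\ \mu_i$: target trade and marginal disutility at that trade.
- $\bar x_z,\ r_z$: nominal price and central price of hub $z$.

*C. Decision Variables*

- $b_i,\ q_i,\ \lambda_i$: bid, purchase and price of prosumer $i$.
- $x_z,\ \xi_z$: price at hub $z$ and its deviation $x_z-\bar x_z$.

## I. Introduction

Distributed generation lets a customer buy energy in one hour and sell it in the next. Chen et al. [1] designed a market for such prosumers in which each submits one number and a platform sets nodal prices subject to line limits. Without those limits the game has a unique equilibrium [2]. With them, [1] asserts that an isolated equilibrium is unique and solves a convex program (Proposition 1), and that congestion leaves either no equilibrium or infinitely many non-isolated ones (Proposition 2). This motivates a price regulation, developed further in [3], which uses each prosumer's marginal disutility.

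A platform may not know those disutilities. It is therefore natural to ask how much of the theory can be recovered without regulation, at least on radial distribution networks. Three lines of work bear on the question.

**Equilibria under Nodal Prices.** Borenstein, Bushnell and Stoft [4] showed that large deviations which congest a line can destroy pure equilibria. Hu and Ralph [5] studied nodal bidding as an equilibrium problem with equilibrium constraints. Tang and Jain [6] gave examples of nonexistence and of unbounded inefficiency. Lin and Bitar [7] obtained a convex characterization for a different supply function game. These works do not determine which equilibrium sets are possible.

**Complexity of Market Equilibria.** Carvalho et al. [8] proved $\Sigma_2^p$-hardness for games among Stackelberg leaders, each with its own general bilevel program. Garg et al. [9] proved that equilibrium existence in Leontief exchange markets is $\exists\mathbb R$-complete. Here $\exists\mathbb R$ is the class of problems reducible in polynomial time to the real solvability of polynomial systems, and it contains NP [10]. The sharing game is far more rigid: it has one good, scalar strategies and a fixed clearing rule.

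**Universality.** Theorems stating that a class of objects realizes arbitrary semialgebraic sets go back to Mnëv [11]. The closest to ours are those of Datta [12], Levy [13], and Vigeral and Viossat [14] on mixed equilibria of finite games. There the payoffs are chosen freely, and products of probabilities supply multiplication. Neither resource is available here.

This paper belongs to the third line and makes three contributions.

1) **A classification of equilibrium sets.** Up to translation, the possible sets of pure equilibrium prices at a group of buses are exactly the compact semialgebraic sets. All of them occur on radial networks with identical disutilities. To our knowledge, this is the first universality theorem for a nodal-price market.

2) **Arithmetic from withholding.** We build feeders on which equilibrium trades are fixed and prices are free within intervals. The requirement that nobody profit from withholding then imposes prescribed linear and product inequalities on the prices. The free price on a saturated line comes from the two-prosumer example of [1]. Breaking polynomials into elementary operations is standard in universality proofs.

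3) **Limits on any improved theory.** Propositions 1 and 2 of [1] fail as stated. On radial networks, existence of a pure equilibrium is $\exists\mathbb R$-complete. A game with rational data can also have a unique equilibrium of arbitrarily high algebraic degree.

Section II recalls the game and Section III states the classification. Section IV gives the construction, Section V its consequences, and Section VI two examples. The longer proofs are in the appendices.

## II. Game Model of Energy Sharing

### A. Prosumers and Market Clearing

A connected network has $I\ge2$ buses, one prosumer at each, and finite line limits $F_l>0$. Prosumer $i$ buys $q_i$, or sells if $q_i<0$, and bears disutility $c_i(D_i-q_i)^2$ with $c_i>0$. Several resources per prosumer reduce to this case by [1, Lemma 1]. With DC distribution factors $\pi_{il}$, the deliverable trades form the polytope

$$P=\Big\{q:\ \sum_i q_i=0,\ \ \Big|\sum_i\pi_{il}q_i\Big|\le F_l\ \ \forall l\Big\}.$$

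A bid $b_i\in\mathbb R$ stands for the function $q_i=b_i-a\lambda_i$, where $a>0$. The platform minimizes $\sum_i\lambda_i^2$ subject to $q\in P$. Thus $q(b)$ is the Euclidean projection of $b$ onto $P$, and $\lambda(b)=(b-q(b))/a$. The cost of prosumer $i$ is

$$\Pi_i(b)=c_i\big(D_i-q_i(b)\big)^2+\lambda_i(b)\,q_i(b).\tag{1}$$

**Definition 1.** A profile $b$ is a *generalized Nash equilibrium* (GNE) if no prosumer can lower its cost (1) by changing its own bid. The set of GNEs is $\mathcal E$.

This is the unregulated game of [1, Section II]. All equilibria in this paper are pure.

### B. Two Properties of the Clearing Rule

**(P1)** On a radial network, $(q,\lambda)$ is the outcome of $b=q+a\lambda$ if and only if $q\in P$ and every line with unequal end prices carries its full limit toward the higher price.

Indeed, the line flows parametrize $P$ by a box, and (P1) is the optimality condition on that box.

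**(P2)** If only $b_i$ changes, then

$$\Delta q_i\,\Delta\lambda_i\ \ge\ a\sum_{j\ne i}(\Delta\lambda_j)^2.\tag{2}$$

This holds because projection gives $\sum_j\Delta q_j\Delta\lambda_j\ge0$, while $\Delta q_j=-a\Delta\lambda_j$ for $j\neq i$. Since $\Delta q_i+a\Delta\lambda_i=\Delta b_i$, both $q_i$ and $\lambda_i$ are nondecreasing in $b_i$. Both are continuous in $b$.

## III. Equilibrium Sets of the Unregulated Sharing Game

A set is *semialgebraic* if a finite Boolean combination of polynomial inequalities defines it. Every closed semialgebraic set can be written as

$$S=\bigcup_{j}\bigcap_k\{y:\ p_{jk}(y)\ge0\}\tag{3}$$

with finitely many polynomials $p_{jk}$ [15, Theorem 2.7.2].

**Proposition 1.** In every sharing game of Section II, $\mathcal E$ is compact and semialgebraic. So is the set of equilibrium price vectors at any group of buses.

Appendix A contains the proof. The main result says that, up to translation, there is no other restriction.

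**Proposition 2 (Universality).** Let $S\subset\mathbb R^d$ be compact and semialgebraic. There are a sharing game on a radial network with $a=1$ and all $c_i=1$, buses $i_1,\dots,i_d$, and a vector $t\in\mathbb R^d$ such that

$$b\ \longmapsto\ \big(\lambda_{i_1}(b),\dots,\lambda_{i_d}(b)\big)-t$$

is a homeomorphism from $\mathcal E$ onto $S$. In every GNE, all lines are at their limits, prices are not uniform, and the trades minimize total disutility over $P$. If the polynomials in (3) are rational, the data of the game and $t$ can be taken rational.

The proof, in Appendix F, rests on the next section.

## IV. Congested Feeder Construction

In this section and Appendices B–F, $a=c_i=1$. Write $s^+=\max\{s,0\}$.

### A. Feeders with Fixed Trades and Free Prices

Buses $0,\dots,N$, called *hubs*, form a path. The prosumer at a hub is its *host*. Every other bus is a *leaf*, joined to one hub by a line of limit $F_i$ and labeled *buyer* or *seller*. The labels do not restrict bids. Let $z(i)$ be the hub of prosumer $i$, and let $n_z^+$ and $n_z^-$ count the buyers and sellers at hub $z$.

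Each hub has a nominal price $\bar x_z$, an offset $o_z\in[-2,2]$, and a central price $r_z=\bar x_z+o_z$. Each prosumer has a target $q_i^*$, equal to $F_i$ for a buyer and $-F_i$ for a seller. We specify $D_i$ through $\mu_i=2(D_i-q_i^*)$. The host of hub $z$ has

$$q_i^*=h_z:=\frac{2n_z^+n_z^-}{n_z^--n_z^+},\qquad \mu_i=r_z+1+\frac{h_z}{n_z^-}=r_z-1+\frac{h_z}{n_z^+}.\tag{4}$$

**Definition 2.** Such a game is a *feeder* if the following hold.

- **(F1)** $r_{z+1}-r_z\ge10$ for all $z<N$.
- **(F2)** Every leaf has $F_i\ge2$. At every hub $n_z^\pm\ge2$, and one of these counts is at least twice the other.
- **(F3)** A buyer at hub $z$ has $\mu_i\ge r_z+3+F_i/(n_z^+-1)$. A seller there has $\mu_i\le r_z-3-F_i/(n_z^--1)$.
- **(F4)** The targets sum to zero. Line $(z,z+1)$ has limit $T_z=-\sum_{z(i)\le z}q_i^*$, and $2T_z\ge F_i$ for every leaf $i$.

At $q^*$ every line is saturated, and power flows from hub $0$ toward hub $N$. Negating all bids, trades, prices and $D_i$, and reversing the hub order, gives another feeder with buyers and sellers exchanged. We call it the *mirror image*.

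Define

$$\sigma_z^-(s)=s^++\sum_{\text{sellers }j\text{ at }z}\min\{s^+,2F_j\},$$

and define $\sigma_z^+$ likewise with buyers. Given hub prices $x$, put

$$W_z^-(\delta)=\sum_{z'\le z}\sigma_{z'}^-(\delta-x_z+x_{z'}),\qquad W_z^+(\delta)=\sum_{z'\ge z}\sigma_{z'}^+(\delta+x_z-x_{z'}).\tag{5}$$

These are the amounts that a leaf at hub $z$ must withhold to lower or raise its price by $\delta$.

**Lemma 1.** In a feeder, $q^*$ minimizes total disutility over $P$, and every GNE has the form

$$b_i=q_i^*+x_{z(i)},\qquad |x_z-r_z|\le1\ \ \forall z.\tag{6}$$

Every profile (6) clears with trades $q^*$ and prices $x_{z(i)}$, and no host can gain by deviating from it. The largest gain available to leaf $i$ is $\max_{\delta\ge0}\{-\Phi_i(\delta)\}$, where

$$\Phi_i(\delta)=W^2+(g_i+\delta)W-F_i\delta,\qquad g_i=|\mu_i-x_{z(i)}|.\tag{7}$$

Here $W=W_{z(i)}^-(\delta)$ for a buyer and $W=W_{z(i)}^+(\delta)$ for a seller.

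See Appendix B for the proof. For the rest of this section all profiles have the form (6), so $\xi_z=x_z-\bar x_z$ satisfies $|\xi_z|\le3$.

A *filler* is a buyer with $\mu_i=r_z+3+F_i$ or a seller with $\mu_i=r_z-3-F_i$. Fillers satisfy (F3). They never gain by deviating, because $W\ge\delta$ and $g_i\ge F_i$. Their role is to shape the curves (5) faced by the remaining leaves, which we call *testers*.

### B. Product Inequalities

Take hubs $z,z+1,z+2$ with zero offsets and nominal prices spaced by $20$. Let their buyers be exactly these fillers:

- $83$ of limit $2$ at hub $z$;
- two of limit $2$ at hub $z+1$;
- three of limit $3000$ at hub $z+2$.

Place at hub $z$ a seller tester with $F=6000$ and $\mu=\bar x_z-160$. Define

$$w=2\xi_{z+2}-\xi_{z+1}-\xi_z,\qquad v=w+\xi_{z+2},\qquad u=6000(\xi_{z+2}-\xi_z)-600w-400v.\tag{8}$$

**Lemma 2.** In a feeder containing these hubs, the tester's largest gain is $(u-vw)^+$. The map (8) is a linear bijection of $\mathbb R^3$, and the preimage of $[-\frac14,\frac14]^3$ lies in $[-1,1]^3$.

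Appendix C gives the calculation. The only deviation that matters raises the price exactly to $x_{z+2}$. Both its price and its quantity depend on $\xi$, and their product supplies the multiplication.

### C. Linear Inequalities

Let $o_N=1$, so that $\xi_N\in[0,2]$. Let $Z$ be $\{1,\dots,N-1\}$ or $\{0,\dots,N-1\}$, and put $d_z=\bar x_N-\bar x_z$. Take distinct integer vectors $A_1\ge\dots\ge A_m\ge\mathbf 1$ indexed by $Z$, and set $\nu_k=1+\sum_{z\in Z}A_{kz}$.

The hubs of $Z$ may carry arbitrary *background* sellers, whose limits sum to $G/2$. Choose an integer $K\ge\max\{3,\nu_1,G,\max_{z\in Z}d_z\}$ and define

$$R=100K^5,\qquad M=8\nu_1^2,\qquad s_k=\frac R{\nu_k^2},$$

$$e_0=\frac{R/\nu_1+A_1\cdot d-G}{M},\qquad e_k=\frac{R}{\nu_k\nu_{k+1}}\quad(1\le k<m).$$

If $0\notin Z$, assume $d_0\ge R$. Apart from the background, let the sellers at $Z\cup\{N\}$ be exactly these fillers:

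- $M$ at hub $N$, of limit $e_0/2$;
- for $1\le k<m$, a *layer* with $A_{kz}-A_{k+1,z}$ sellers at each $z\in Z$, of limit $(e_k-d_z)/2$;
- $A_{mz}-1$ *long* sellers at each $z\in Z$, with any limits of at least $3R$.

For each $k\le m$, place at hub $N$ a buyer tester with $F=4R+4R/\nu_k$ and $\mu=\bar x_N+s_k$.

**Lemma 3.** In a feeder containing this arrangement:

1. If tester $k$ cannot gain, then $A_k\cdot\xi\ge0$, and the inequality is strict when $\xi_N>0$.
2. If $\xi_N=0$ and $A_k\cdot\xi\ge0$ for all $k$, then none of these testers can gain.

Appendix D proves this. The fillers make $W_N^-$ follow a polygon circumscribed about the curve $W=2\sqrt{R\delta}$. Prices shift its $k$th side by $A_k\cdot\xi$, and tester $k$ profits as soon as that side cuts the curve.

### D. Assembly

**Definition 3.** A *system* in variables $y_1,\dots,y_d$ consists of bounds $|y_j-o_j|\le1$ with centers $o_j\in[-2,2]$, finitely many homogeneous weak linear inequalities with integer coefficients, and finitely many product inequalities $y_k\le y_iy_j$.

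**Proposition 3.** For every system with solution set $Y$, there are a feeder and an injective affine map $y\mapsto b(y)$ with the following properties.

1. $\mathcal E=b(Y)$.
2. If $y$ satisfies the bounds and the linear inequalities, then at $b(y)$ hub $j$ has price $20j+y_j$ for $1\le j\le d$. No prosumer can gain more than $1/144$ times the largest violation $(y_k-y_iy_j)^+$ of a product inequality.
3. If the centers are rational, the feeder is rational. It is computable in time polynomial in the length of the system and the largest absolute value of its integer coefficients.

The feeder is assembled in Appendix E.

**Discussion:** The construction needs testers on both sides of the market. A buyer's $\Phi_i$ is nondecreasing in the prices of all other hubs. Hence the price vectors that pass all buyers' tests are closed under coordinatewise maximum, and sellers' tests are needed to break this order structure.

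## V. Limits of Equilibrium Analysis without Regulation

### A. Number and Shape of Equilibria

**Proposition 4.** A topological space is homeomorphic to the equilibrium set of a sharing game if and only if it is homeomorphic to a finite, possibly empty, simplicial complex. In particular, for every $k\ge0$ some radial game has exactly $k$ GNEs, all of them congested.

*Proof.* Every compact semialgebraic set is homeomorphic to a finite simplicial complex [15, Theorem 9.2.1], and every such complex is compact and semialgebraic. Apply Propositions 1 and 2. ∎

The case $k=2$ contradicts both Proposition 1 and Proposition 2 of [1]. It says nothing against the results of [1] on the regulated game.

### B. Complexity of Existence

**Proposition 5.** Deciding whether a sharing game with rational data on a radial network has a GNE is $\exists\mathbb R$-complete. Hardness holds even when $a=c_i=1$ and every GNE is known to be socially optimal.

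Appendix G proves both directions. Unless $\mathrm{NP}=\exists\mathbb R$, existence therefore cannot be reduced in polynomial time to the feasibility of a mixed-integer linear program. Knowing the trades and the congested lines in advance does not help.

### C. Exact and Approximate Solutions

**Proposition 6.** Among radial games with rational data:

1. For every real algebraic number $\alpha$, some game has exactly one GNE, and one of its prices differs from $\alpha$ by a rational number.
2. For every $n\ge1$, some game of size polynomial in $n$ has no GNE, yet has a profile at which no prosumer can gain more than $2^{-2^n}$.

*Proof.* For part 1, apply Proposition 2 to $S=\{\alpha\}$, described by the minimal polynomial of $\alpha$ and a rational isolating interval.

For part 2, use the operations of Appendix F to express $y_0=\frac12$, $y_k=y_{k-1}^2$ for $1\le k\le n$, and $y_n=0$. This system has no solution. The point with $y_k=2^{-2^k}$ for $k<n$ and $y_n=0$ violates only one product inequality, by $2^{-2^n}$. Apply Proposition 3. ∎

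A feasible mixed-integer linear program with rational data has a rational solution, and rational bids give rational prices. By part 1, there are thus games whose set $\mathcal E$ is not described by any such program, of any size. By part 2, finding a profile whose gains are exponentially small does not certify that a GNE exists.

## VI. Illustrative Examples

### A. An Isolated Equilibrium under Congestion

Take a path of four prosumers with $a=c_i=1$, line limits $(10,1,10)$ and $D=(-10,-10,10,10)$. The bids $(-19,-19,19,19)$ give trades $(-\frac12,-\frac12,\frac12,\frac12)$ and prices $(-18.5,-18.5,18.5,18.5)$.

If prosumer 3 or 4 deviates to a purchase $q$ with $|q|\le9$, its price is $18+q$. Its cost is then $2q^2-2q+100$, which is least at $q=\frac12$. By (P2), larger deviations have either $q\ge9$ at a price of at least $27$, or $q\le-9$ at a price of at most $9$. Both cost more than $100$. The sellers are symmetric, so the profile is a GNE.

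Near this profile, the first-order conditions are $20-3q_3=20-3q_4=\lambda_3=\lambda_4$ with $q_3+q_4=1$, together with their mirror images. They have one solution, so this congested GNE is isolated. Its gap between marginal disutility and price is $q_i$, whereas [1, Proposition 1] predicts $q_i/3$.

### B. The Product Tester

At $\xi=0$, the tester of Section IV-B sells $6000$ units at a margin of $160$. Withholding $400$ units raises its price by $40$. This earns $5600\cdot40=224000$ and forgoes $160\cdot400+400^2=224000$, so the tester is exactly indifferent. Moving the three hub prices tips the balance by $u-vw$.

## VII. Conclusion

This paper asked how far the equilibrium theory of energy sharing extends without price regulation. For pure equilibria on radial networks, there are three answers.

1) Up to translation, the equilibrium prices at designated buses can form any compact semialgebraic set, and no other set.

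2) Any finite number of isolated equilibria can occur under congestion.

3) Existence is $\exists\mathbb R$-complete, even with identical disutilities.

The constructions use finely tuned data and hubs of large degree. We do not determine what happens for generic data or under a fixed degree bound.

## Appendix A: Proof of Proposition 1

The costs are continuous and piecewise quadratic. Hence $\mathcal E$ is closed, and it is semialgebraic by quantifier elimination. Since $\lambda(\cdot)$ is continuous and piecewise affine, and $P$ is bounded, it remains only to bound the equilibrium prices.

Choose $\rho>0$ such that a transfer of $\rho$ between any two buses lies in $P$. Projection gives

$$(b-q)\cdot(q-q')\ge0\qquad\forall q'\in P.\tag{A.1}$$

With $b_{-i}$ fixed, the left side is $b_i(q_i-q_i')+O(1)$. Taking $q_i'=\pm\rho$ shows that $q_i$ has the sign of $b_i$ when $|b_i|$ is large. By continuity, each prosumer can secure $q_i=0$. At a GNE, therefore,

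$$\lambda_iq_i\le2c_iD_iq_i-c_iq_i^2\le c_iD_i^2.\tag{A.2}$$

Together these give $\rho|\lambda_i-\lambda_j|\le\lambda\cdot q\le\sum_kc_kD_k^2$, which bounds price differences.

If $q\ne0$, some $q_i>0$ and some $q_j<0$. Then (A.2) gives $\lambda_i\le2c_iD_i$ and $\lambda_j\ge2c_jD_j$, which bounds the price level. If $q=0$, no limit binds near $b$, so $\partial q_i/\partial b_i=1-1/I>0$. The first-order condition then gives $\lambda_i=2c_iD_i$. ∎

## Appendix B: Proof of Lemma 1

A deviation by prosumer $i$ changes its cost by

$$\Delta\Pi_i=(\Delta q_i)^2+\Delta q_i\Delta\lambda_i+q_i\Delta\lambda_i-\big(2(D_i-q_i)-\lambda_i\big)\Delta q_i.\tag{B.1}$$

By (4) and (F2), $|h_z|\le4\min\{n_z^+,n_z^-\}$, and each host has $|\mu_i-r_z|\le3$.

Orient every line along its flow at $q^*$. By (F1) and (F3), $\mu$ increases along each line. Applying (P1) with prices $\mu/2$ shows that $q^*$ is the projection of $D$ onto $P$. So $q^*$ minimizes total disutility.

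In Steps 1–3, $b$ is a GNE and $x_z$ is the price at hub $z$.

**Step 1: Each leaf has the price of its hub.** Suppose $\lambda_i\ne x_{z(i)}$. By (P1), $q_i=F_i\operatorname{sign}(\lambda_i-x_{z(i)})$. Again by (P1), the bid $q_i+x_{z(i)}$ leaves all trades unchanged. It saves $F_i|\lambda_i-x_{z(i)}|>0$, a contradiction.

**Step 2: Price bounds.** Let $i$ be the host of hub $z$, or a buyer there with $q_i<F_i$. Suppose that $k\ge1$ buyers $j\ne i$ at this hub have $q_j>-F_j$. Raise $b_i$ by a small $\varepsilon>0$.

By continuity and (P1), the new price of $i$ is at most the new hub price, which is at most the new price of each such $j$. Step 1 then gives $\Delta\lambda_j\ge\Delta\lambda_i\ge0$. By (2), $\Delta q_i\ge k\Delta\lambda_i$, and so $\Delta q_i\ge\varepsilon/2$. The first two terms of (B.1) are $O(\varepsilon^2)$, so equilibrium requires

$$x_z\ge2(D_i-q_i)-q_i^+/k.\tag{B.2}$$

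This has two consequences.

*(a) If a buyer at $z$ is below its target, then $x_z>r_z+3$.* If no buyer there has $q_j=-F_j$, use (B.2) with $k=n_z^+-1$ and (F3). Otherwise, let a buyer with $q_j=-F_j$ raise its bid slightly. By (B.1) it gains unless $x_z\ge2(D_j-q_j)$, and this quantity exceeds $\mu_j>r_z+3$.

*(b) If the host of $z$ is at or below its target, then $x_z\ge r_z-3$.* By (a), we may assume that all buyers at $z$ are at their targets. Then (B.2) with $k=n_z^+$ gives $x_z\ge\mu_i-h_z^+/n_z^+$. This equals $r_z-1$ if $h_z>0$, and equals $\mu_i\ge r_z-3$ otherwise.

By mirror symmetry, a seller above its target forces $x_z<r_z-3$, and a host at or above its target forces $x_z\le r_z+3$.

**Step 3: The trades equal $q^*$.** Call the limit of a line minus its oriented flow its *slack*. If $q\ne q^*$, some slack is positive. Take a maximal directed path of lines with positive slack, from bus $j$ to bus $i$. Maximality gives $q_j>q_j^*$ and $q_i<q_i^*$. Here $j$ is a seller or a host, and $i$ is a buyer or a host.

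By (P1), prices do not increase along the path. Steps 1 and 2 yield

$$r_{z(j)}+3\ \ge\ x_{z(j)}\ \ge\ x_{z(i)}\ \ge\ r_{z(i)}-3.$$

Since $z(j)\le z(i)$, condition (F1) forces $z(j)=z(i)$. Then $i$ or $j$ is a leaf, and (a) or its mirror image contradicts the display.

Hence $q=q^*$. By (b) and its mirror image, $|x_z-r_z|\le3$ for all $z$.

**Step 4: Hosts.** Consider any profile $b_i=q_i^*+x_{z(i)}$ with $|x_z-r_z|\le3$ for all $z$. Consecutive hub prices increase by at least $4$, so the profile clears at $q^*$ by (P1).

Let $i$ be the host of $z$, and put $g=\mu_i-x_z$. By (P1) and $2F_j\ge4$, lowering its price by $\delta\le4$ moves only the sellers at $z$ and gives $\Delta q_i=-n_z^-\delta$. Raising it by $\delta\le4$ gives $\Delta q_i=n_z^+\delta$. The respective cost changes are

$$(gn_z^--h_z)\delta+n_z^-(n_z^-+1)\delta^2,\qquad (h_z-gn_z^+)\delta+n_z^+(n_z^++1)\delta^2.$$

Both are nonnegative on $[0,4]$ exactly when $h_z/n_z^-\le g\le h_z/n_z^+$. By (4), this means $|x_z-r_z|\le1$, so every GNE has the form (6).

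Under this condition, (P2) shows that every larger deviation has $|\Delta q_i|\ge4\min\{n_z^+,n_z^-\}\ge|h_z|\ge|g|$. Since $\Delta q_i\Delta\lambda_i\ge0$, expression (B.1) is then nonnegative.

**Step 5: Leaves.** By symmetry, consider a buyer $i$ at hub $z$ in a profile (6). A higher bid leaves $q_i=F_i$ and raises its price, so it cannot help.

Take $\delta\ge0$ with $W=W_z^-(\delta)\le F_i$, and put $p=x_z-\delta$. Modify the outcome as follows, leaving everything else unchanged.

- At each hub $z'\le z$, the host's price falls, and its purchase rises, by $(x_{z'}-p)^+$.
- For each seller $j$ at such a hub, the price falls, and the purchase rises, by $\min\{(x_{z'}-p)^+,2F_j\}$.
- Buyer $i$ purchases $F_i-W$ at price $p$.

All bids other than $b_i$ are preserved, and every leaf line satisfies (P1). The flow on each hub-to-hub line upstream of $z$ falls by at most $W$, so it stays feasible by (F4). If that flow falls at all, both ends of the line have price $p$. The other hub-to-hub lines stay saturated, and hub prices remain nondecreasing.

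By (P1), this is the outcome of the bid $b_i-W-\delta$. Its cost change (B.1) equals $\Phi_i(\delta)$.

As $\delta$ grows, these bids cover the whole interval down to the bid at which $W=F_i$. Any lower bid has $-\Delta q_i\ge F_i$ by (P2), and then (B.1) is nonnegative. Likewise $\Phi_i(\delta)\ge0$ whenever $W\ge F_i$. The formula for the largest gain follows. ∎

## Appendix C: Proof of Lemma 2

Here $g=160+\xi_z\in[159,161]$ and $W=W_z^+(\delta)$. Put $\delta^*=x_{z+2}-x_z\in[38,42]$. By (5),

$$W(\delta^*)=83\cdot4+2\cdot4+(x_{z+2}-x_z)+(x_{z+2}-x_{z+1})=400+w\in[396,404].$$

Away from breakpoints, $\Phi'=(2W+g+\delta)W'+W-6000$. There are four ranges.

- On $[0,4]$ we have $W=84\delta$, so $gW\ge6000\delta$ and $\Phi\ge0$.
- On $(4,\delta^*)$, at most two hosts and two buyers respond, so $W'\le4$. Hence $\Phi'\le4\cdot1011+404-6000<0$.
- For $\delta>\delta^*$ with $W<6000$, three hosts and the three large buyers respond, so $W'\ge6$. Hence $\Phi'\ge6\cdot989+396-6000>0$.
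- If $W\ge6000$, then $\Phi\ge0$.

Thus $\min\Phi=\min\{0,\Phi(\delta^*)\}$, and

$$\Phi(\delta^*)=(400+w)^2+(200+\xi_{z+2})(400+w)-6000(40+\xi_{z+2}-\xi_z)=vw-u.$$

With $\tau=(u+600w+400v)/6000$, the inverse of (8) is

$$\xi_z=v-w-\tau,\qquad \xi_{z+1}=v-2w+\tau,\qquad \xi_{z+2}=v-w.$$

If $|u|,|v|,|w|\le\frac14$, then $|\tau|<\frac1{20}$ and all three values lie in $[-1,1]$. ∎

## Appendix D: Proof of Lemma 3

We have $K\ge\nu_1>\dots>\nu_m\ge2$ and $0\le A_1\cdot d\le K^2$. It follows that

$$12K^2\le e_0\le s_1/8,\qquad 100K^3\le s_k\le R/4.$$

For $1\le k<m$, both $e_k-s_k$ and $s_{k+1}-e_k$ are at least $R/K^3$. Setting $e_m=\infty$, we get

$$s_k\in J_k:=[e_{k-1}+3,\ e_k-3]\qquad(1\le k\le m).$$

All listed fillers have limits of at least $2$, and all testers have $F\le6R$.

**The withholding curve.** Write $\delta=s+\xi_N$ and $W=W_N^-(\delta)$. Suppose that $s\in J_k$ and that no long seller has reached its cap $2F_j$ in (5).

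Since $s\ge12K^2$, the background sellers are at their caps. So are the sellers at hub $N$ and those in layers $l<k$. The hosts of $Z\cup\{N\}$ and all other sellers there are in their linear range. These hubs therefore contribute

$$G+Me_0+\sum_{1\le l<k}\sum_{z\in Z}(A_{lz}-A_{l+1,z})(e_l-d_z)+\sum_{z\in Z}A_{kz}(s-d_z+\xi_z)+s+\xi_N.$$

The sum telescopes, because $(\nu_l-\nu_{l+1})e_l=R/\nu_{l+1}-R/\nu_l$. We obtain

$$W\ \ge\ \nu_ks+R/\nu_k+A_k\cdot\xi+\xi_N.\tag{D.1}$$

For $s\le R/4$, no long seller is at its cap, and hub $0$ contributes nothing if $0\notin Z$. So (D.1) is an equality for such $s\in J_k$.

**Part 1.** Put $W_k=2R/\nu_k$, so that tester $k$ has $F=4R+2W_k$. Let $\eta=A_k\cdot\xi+\xi_N$. At $s=s_k$ we have $W=W_k+\eta$ and $g=s_k-\xi_N$. Substituting in (7) gives

$$\Phi=\theta\eta-F\xi_N,\qquad \theta=\eta+2W_k+2s_k.$$

Since $|\eta|\le3K$, we have $0<\theta<F$. Thus $\Phi\ge0$ implies $A_k\cdot\xi\ge(F/\theta-1)\xi_N$, which proves part 1.

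**Part 2.** Now $\delta=s$, and tester $j$ has $g=s_j=W_j^2/(4R)$. Expanding both sides verifies that

$$4R\,\Phi=(F-W)(W^2-4Rs)+W(W-W_j)^2.\tag{D.2}$$

If $W\ge F$, then $\Phi\ge0$ directly from (7). This covers every $s$ at which a long seller is at its cap. If $W<F$, identity (D.2) shows that $W^2\ge4Rs$ suffices. Three cases remain.

*Case $s\le e_0+3$.* Here $W\ge M\min\{s,e_0\}\ge\frac34Ms$. Since $g\ge s_1$, we get $gW\ge6Rs\ge Fs$, so $\Phi\ge0$.

*Case $s\in J_k$.* By (D.1), $W\ge\nu_ks+R/\nu_k\ge2\sqrt{Rs}$.

*Case $|s-e_k|\le3$ with $1\le k<m$.* Put $U=R/\nu_k+R/\nu_{k+1}\le R$. Monotonicity of $W$ and (D.1) at $e_k-3$ give $W\ge U-3K>0$. Moreover,

$$U^2-4Re_k=(R/\nu_{k+1}-R/\nu_k)^2\ge R^2/K^4=100KR.$$

Hence $W^2\ge U^2-6KR\ge4R(e_k+3)\ge4Rs$. ∎

## Appendix E: Proof of Proposition 3

**Hubs.** Give variable $y_j$ the hub $j$, with offset $o_j$. Give each product inequality three further consecutive hubs, with offset zero. For every hub so far, add a *twin* with the opposite offset. Number all these hubs $1,\dots,N-1$. Add end hubs with $o_0=-1$ and $o_N=1$, and set $\bar x_z=20z$ for $z\ge1$.

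**Linear constraints.** Identify $y_j$ with $\xi_j$, and collect the following constraints:

- the linear inequalities of the system;
- for each product inequality $y_k\le y_iy_j$, the equations $12w=y_i$, $12v=y_j$ and $144u=y_k$, with $u,v,w$ given by (8) on its three hubs;
- $\xi_z+\xi_{z'}=0$ for each pair of twins.

Write them as $B_k\cdot\xi\ge0$ for $1\le k<m$, with integer vectors $B_k$. By Lemma 2 and $|y_j|\le3$, each $y$ satisfying the bounds and linear inequalities extends uniquely, and linearly, to a solution $\xi$. This solution has $|\xi_z-o_z|\le1$ for $1\le z<N$, and its entries sum to zero.

Let $B_m=0$, let $\beta=\max_{k,z}|B_{kz}|$, and put

$$A_k=B_k+\big((2\beta+1)(m-k)+1\big)\mathbf 1.$$

These vectors are distinct and satisfy $A_1\ge\dots\ge A_m=\mathbf 1$.

**Leaves.** Add leaves in four stages.

1. Equip each product triple as in Section IV-B. Give every other interior hub two filler buyers of limit $2$. Give every interior hub $200$ filler sellers of limit $2$.
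2. Apply Section IV-C with $Z=\{1,\dots,N-1\}$ and the vectors $A_k$, treating the sellers of stage 1 as background. No long sellers are needed. Add $2M$ filler buyers of limit $2$ at hub $N$, and set $\bar x_0=\bar x_N-R$.
3. Apply the mirror image of Section IV-C at hub $0$, with the single vector $(1,\dots,1,2)$ on hubs $1,\dots,N$. Treat all existing buyers as background, and call the new constants $R'$ and $M'$. This adds $M'$ filler buyers and one seller tester at hub $0$. It also calls for one long buyer at hub $N$, whose limit is set in stage 4. Add $2M'$ filler sellers of limit $2$ at hub $0$.
4. Add one more filler seller at hub $0$. All counts $n_z^\pm$, and hence all host targets, are now fixed. Let $Q$ be the sum of $|q_i^*|$ over all prosumers except this seller and the long buyer. Give this seller the limit $3Q$. Give the long buyer the limit in $[2Q,4Q]$ that makes the targets sum to zero. Since $Q\ge4R'$, that limit exceeds $3R'$.

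**The game is a feeder.** Condition (F1) is immediate. For (F2), each interior hub has between $2$ and $83$ buyers and at least $200$ sellers. Hub $N$ has $M$ sellers and more than $2M$ buyers, and hub $0$ is symmetric.

Condition (F3) holds for fillers by definition, and for product testers because $160\ge3+6000/199$. For the testers at hub $N$ it follows from

$$4+\frac{6R}{2M}=4+\tfrac38s_1\le s_k.$$

The tester at hub $0$ is symmetric. Finally, $T_z\ge2Q$ and all leaf limits are at most $4Q$, which gives (F4).

Later stages preserve the hypotheses of earlier ones. No buyer is added at an interior hub after stage 1, and no seller is added at hubs $1,\dots,N$ after stage 2.

**Equilibria.** Put $\Sigma=\sum_{z=1}^{N-1}\xi_z$. At a GNE, Lemma 3 gives $A_k\cdot\xi\ge0$ for all $k$, and in particular $\Sigma\ge0$. Its mirror image gives $\Sigma+2\xi_N\le0$, strictly if $\xi_0<0$. Since $\xi_N\ge0\ge\xi_0$, we conclude that

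$$\xi_0=\xi_N=\Sigma=0,\qquad B_k\cdot\xi\ge0\ \ \forall k.\tag{E.1}$$

Conversely, at a profile (6) satisfying (E.1), Lemmas 1 and 3 show that only product testers can gain. By Lemma 2, their largest gains are

$$(u-vw)^+=(y_k-y_iy_j)^+/144.$$

Let $b_i(y)=q_i^*+\bar x_{z(i)}+\xi_{z(i)}$, where $\xi$ is the linear extension of $y$ with $\xi_0=\xi_N=0$. Parts 1 and 2 follow.

For part 3, take the least admissible $K$ in stages 2 and 3. There are $O(\nu_1^2)$ prosumers, where $\nu_1=O(Nm\beta)$. Every parameter comes from the input through a bounded number of stages of sums and explicit rational formulas. Bit lengths and running time are therefore polynomial. ∎

## Appendix F: Proof of Proposition 2

Multiplying all $D_i$ and $F_l$ by $\kappa>0$ multiplies equilibrium bids and prices by $\kappa$. Taking $\kappa$ to be a large integer, we may assume $S\subset[-1,1]^d$.

A system can perform the following operations on values in $[-1,1]$. New variables have center zero unless stated otherwise.

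- *Constants.* For $\alpha\in[-1,1]$, equate two variables with centers $\alpha-1$ and $\alpha+1$. Both must equal $\alpha$.
- *Negatives and means.* These are homogeneous linear equations with integer coefficients.
- *Products.* Impose $y_k\le y_iy_j$ and $(-y_k)\le(-y_i)y_j$, using new variables for the negatives.
- *Maxima.* Impose $y_k\ge y_i$, $y_k\ge y_j$ and $\frac{y_k-y_i}{2}\cdot\frac{y_k-y_j}{2}=0$. Minima follow by negation.

In each case, the new variables lie in $[-1,1]$ and are uniquely determined continuous functions of the old ones.

Write $S$ as in (3), with all coefficients scaled into $[-1,1]$. Constants, products and one mean compute a positive multiple $\tilde p_{jk}$ of each $p_{jk}$. Compute $\max_j\min_k\tilde p_{jk}(y)$ and require it to be nonnegative. The solution set $Y$ of this system is the graph of a continuous map on $S$, so projection onto the first $d$ coordinates is a homeomorphism from $Y$ to $S$.

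Apply Proposition 3 with buses $i_j=j$ and $t_j=20j$. Lemma 1 gives saturation, nonuniform prices and social optimality. If the $p_{jk}$ are rational, the scaling can be chosen so that all centers are rational, and then so is the game. ∎

## Appendix G: Proof of Proposition 5

**Hardness.** It is $\exists\mathbb R$-complete to decide whether equations of the forms $X_i=1$, $X_i+X_j=X_k$ and $X_iX_j=1$ have a common solution in $[\frac12,2]^d$. This is the problem ETR-INV of [16].

Substitute $y_i=X_i/2$. The constraints become $\frac14\le y_i\le1$, $y_i=\frac12$, $y_i+y_j=y_k$ and $y_iy_j=\frac14$. The operations of Appendix F turn them into a system of polynomial length, with rational centers and bounded integer coefficients. Proposition 3 then produces, in polynomial time, a feeder that has a GNE exactly when the equations are solvable. By Lemma 1, every such GNE is socially optimal.

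**Membership.** A problem lies in $\exists\mathbb R$ if its yes-instances, and only those, have a real certificate that is accepted in polynomial time on a real RAM [17, Theorem 2]. We use $b$ as the certificate.

To check prosumer $i$, root the tree at $i$. For a bus $j\ne i$ whose parent line has limit $F$, define recursively

$$H_j(p)=b_j-ap+\sum_{k\text{ child of }j}L_k(p),\qquad L_j(p)=\max\{-F,\min\{F,H_j(p)\}\}.$$

Each $H_j$ is a continuous, strictly decreasing bijection of $\mathbb R$. By (P1) and induction from the leaves, the subtree of $j$ imports exactly $L_j(p)$ when its parent has price $p$. Each bus adds at most two breakpoints, so all these piecewise affine functions can be computed with polynomially many arithmetic operations and comparisons.

At price $p$, prosumer $i$ buys

$$q_i(p)=-\sum_{k\text{ child of }i}L_k(p).$$

The corresponding bid $q_i(p)+ap$ is an increasing piecewise affine bijection of $\mathbb R$. The cost of $i$ is thus a piecewise quadratic function of $p$ with fewer than $2I$ pieces. Find the price corresponding to $b_i$, minimize the cost on each piece, and compare. Repeating this for every $i$ decides whether $b$ is a GNE in polynomial time on a real RAM. ∎
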